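\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage,hyperref,algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\caC}{\mathcal{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
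\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf No-regret $k$-submodular maximization\\ with few hidden random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret algorithms for online $k$-submodular maximization draw a random label for each of $n$ elements and rely on the adversary not seeing the outcome.
We ask how many random bits must be hidden in this way, and show that the answer is $\log k\cdot\min\{n,\log k\}$, up to a factor polylogarithmic in $n$.
For fixed $\eps>0$, $O(\log n\log^2k\log\log k)$ hidden bits suffice for the ratio $1/2-\eps$, and for $\frac{k}{2k-1}-\eps$ in the monotone case.
If $n\geq\log k$, every constant ratio requires $\Omega(\log^2k/\log\log k)$ hidden bits, even for monotone functions and with unlimited computation.
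Thus distributions of polynomial support suffice for each fixed $k$, but support polynomial in both $n$ and $k$ gives no constant ratio.
\end{abstract}

\section{Introduction}
A set function $f:2^V\to\bbR$ is \emph{submodular} if $f(X)+f(Y)\geq f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$.
Such functions describe selection problems with diminishing returns.
When each selected element also receives one of $k$ labels, the corresponding notion is \emph{$k$-submodularity}~\cite{Huber2012}.
The domain is then the set $(k+1)^V=\{0,1,\dots,k\}^V$ of \emph{assignments}, where $0$ means ``not selected.''

In the \emph{online} problem, a player chooses an assignment $\bx_t$ in each round $t=1,\dots,T$, and only then learns the $k$-submodular reward function $f_t$.
The player has \emph{no $\alpha$-regret} if
\begin{align}\label{eq:regret}
\E\Big[\alpha\max_{\bo\in(k+1)^V}\sum_{t=1}^T f_t(\bo)-\sum_{t=1}^T f_t(\bx_t)\Big]\leq o(T).
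\end{align}
Extending a result of Roughgarden and Wang~\cite{Roughgarden2018} for set functions, Soma~\cite{Soma2018} achieved this in polynomial time with $\alpha=1/2$, and with $\alpha=\frac{k}{2k-1}$ for monotone functions.

The introduction of~\cite{Soma2018} also speaks of an adversary that sees $\bx_t$ before choosing $f_t$.
The analysis there needs the labels of round $t$ to be drawn independently of $f_t$, given their distribution, and some such assumption is unavoidable.
An adversary that knows $\bx_t$ can reward exactly the assignments $\bx$ with $x(1)\notin\{0,x_t(1)\}$.
The player then earns nothing, while a fixed assignment earns at least $(1-1/k)T$.
Soma's algorithm hides $n=\abs V$ independent labels, which carry up to $n\log k$ bits.
\emph{How many bits does the player have to hide?}

\subsection{Our contribution}
A player who conceals only $b$ fair coins shows the adversary a list of $2^b$ possible assignments.
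We therefore study the protocol of Figure~\ref{fig:protocol}, with the list average in place of $f_t(\bx_t)$ in~\eqref{eq:regret}.
We call $\log m$ the number of \emph{hidden bits}.

\begin{figure}[t]
\hrule\smallskip
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE The player announces a list $L_t$ of $m$ assignments, repetitions allowed.
\STATE Knowing $L_t$ and every coin tossed so far, the adversary picks a $k$-submodular function $f_t:(k+1)^V\to[0,1]$.
\STATE The player earns $\frac1m\sum_{\bx\in L_t}f_t(\bx)$ and receives a value oracle for $f_t$.
\ENDFOR
\end{algorithmic}
\smallskip\hrule
\caption{The list protocol.}\label{fig:protocol}
\end{figure}

We prove two bounds.
\begin{itemize}
\item For fixed $\eps>0$, there is an algorithm with
\[
\log m=O\big(\min\{n\log k,\ \log n\,\log^2k\,\log\log k\}\big)
\]
and expected $(1/2-\eps)$-regret $O(n\sqrt{kT})$.
For monotone functions the ratio is $\frac k{2k-1}-\eps$.
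For fixed $k$ the algorithm runs in polynomial time (Theorem~\ref{thm:online}).
\item For fixed $\alpha>0$ and large $k$, every algorithm with no $\alpha$-regret has
\[
\log m=\Omega\big(\min\{n\log k,\ \log^2k/\log\log k\}\big).
\]
This holds for monotone functions, with unlimited computation, and even if the player is paid for the best member of the list (Theorem~\ref{thm:lower}).
\end{itemize}
The bounds agree up to a constant factor when $n\leq\log k/\log\log k$, and up to a factor $O(\log n\,(\log\log k)^2)=O(\log^3n)$ otherwise.
In particular, the answer is $(\log k)^{2+o(1)}$ whenever $\log k\leq n\leq 2^{(\log k)^{o(1)}}$.
The exact dependence on $n$ remains open (Remark~\ref{rem:gap}).

For the upper bound, we replace any product distribution by a short list that is almost as good for all nonnegative $k$-submodular functions at once.
Each element decodes a projection of a common Gaussian seed with an error-correcting code, and stays unselected if the decoding is a close call.
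Resampling one element then affects the others about as much as a small change of the decoding threshold.
For the lower bound, we turn an arbitrary list into a $k$-submodular function that measures the description length of an assignment given the list.

\subsection{Related work}
The offline ratios $1/2$ and $\frac k{2k-1}$ are due to Iwata, Tanigawa, and Yoshida~\cite{Iwata2016}, following Ward and \v{Z}ivn\'y~\cite{Ward2016}.
Chen~\cite{Chen2026} showed that beating $\frac k{2k-1}$ by a constant takes exponentially many queries.
Oshima~\cite{Oshima2021} and Aggarwal~\cite{Aggarwal2026} improved the nonmonotone ratio for $k\geq3$, the latter also online.
Oshima~\cite{Oshima2018} derandomized the monotone offline algorithm in time polynomial in $n$ and $k$, using distributions of small support that depend on the objective.
Our lower bound rules out an online counterpart.

The work closest to our upper bound concerns \emph{universal families} for submodular set functions, studied by Chekuri, Ueltzen, and Vondr\'ak~\cite{Chekuri2026}.
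Adamczyk, Ueltzen, and Vondr\'ak~\cite{Adamczyk2026} gave distributions of polynomial support that approximate the uniform expectation of every nonnegative submodular function; see~\cite{DR2026} for an adaptation to other marginals.
The idea of projecting a low-dimensional Gaussian onto nearly orthogonal vectors for this purpose is theirs.
Their Gaussian comparison uses the sign of the second differences of a submodular function.
Second differences that switch between nonzero labels have no fixed sign, so we use a resampling argument in the style of Stein's method.
Our use of decoding cells with small boundary is analogous to the ``spherical cubes'' of~\cite{Kindler2008}.

The lower bound is inspired by the fact that Kolmogorov complexity is submodular up to logarithmic terms~\cite{Hammer2000}.
Balcan and Harvey~\cite{Balcan2011} constructed matroids with low rank on a prescribed family of well-separated sets.
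We need no assumption on the family, which matters because the player chooses it.

\subsection{Organization}
Section~\ref{sec:pre} collects facts about $k$-submodular functions and their reduction to online linear optimization.
Section~\ref{sec:upper} constructs the lists and the algorithm.
Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $V=[n]=\{1,\dots,n\}$, and assume $n,k\geq2$.
We write $\log$ for the binary logarithm, and read $\log\log k$ as at least $1$ in asymptotic bounds.
We use $\Delta_k$ for the probability simplex, $\norm\cdot$ for the Euclidean norm, $\be_j$ for a unit coordinate vector, and $\odot$ for the entrywise product.

\subsection{$k$-submodular functions}
For an assignment $\bx$, let $\supp(\bx)=\{j:x(j)\neq0\}$, and let $\bx|_S$ agree with $\bx$ on $S$ and vanish elsewhere.
We write $\bx\leq\by$ if $\bx=\by|_S$ for some $S$.
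The meet $\bx\sqcap\by$ keeps the entries on which $\bx$ and $\by$ agree and is $0$ elsewhere.
The join $\bx\sqcup\by$ is $0$ where they have different nonzero labels and is their maximum elsewhere.
A function $f$ is \emph{$k$-submodular} if $f(\bx)+f(\by)\geq f(\bx\sqcup\by)+f(\bx\sqcap\by)$ for all $\bx,\by$, and \emph{monotone} if it is nondecreasing in $\leq$.

Put $\Delta_{j,i}f(\bx)=f(\bx+i\be_j)-f(\bx)$ for $j\notin\supp(\bx)$ and $i\in[k]$.
By~\cite{Ward2016}, $f$ is $k$-submodular exactly when it has both of the following properties.
\begin{description}
\item[Orthant submodularity] $\Delta_{j,i}f(\bx)$ is nonincreasing in $\bx$. Equivalently, $S\mapsto f(\bc|_S)$ is submodular for each $\bc\in[k]^V$.
\item[Pairwise monotonicity] $\Delta_{j,i}f(\bx)+\Delta_{j,i'}f(\bx)\geq0$ whenever $i\neq i'$.
\end{description}
By the second property, giving an unselected element a uniformly random label does not decrease $f$ in expectation.
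In particular, $f$ has a maximizer in $[k]^V$.

A \emph{product distribution} is a tuple $\bp=(p_j)_{j\in V}$ with $p_j\in\bbR^k_+$ and $\sum_ip_j(i)\leq1$.
In a sample $\bx\sim\bp$, each element $j$ independently takes label $i$ with probability $p_j(i)$, and label $0$ with the remaining probability.
The \emph{multilinear extension} of $f$ is $F(\bp)=\E_{\bx\sim\bp}f(\bx)$.

\begin{lemma}[\cite{Buchbinder2014,Feige2011}]\label{lem:sample}
Let $h:2^V\to\bbR_+$ be submodular and let $S\subseteq V$ be random.
\begin{enumerate}
\item[(i)] If $\Pr[j\in S]\leq\beta$ for all $j$, then $\E h(S)\geq(1-\beta)h(\emptyset)$ and $\E h(V\setminus S)\geq(1-\beta)h(V)$. Independence is not required.
\item[(ii)] If $S$ is uniformly distributed, then $\E h(S)\geq\frac14\max h$.
\end{enumerate}
\end{lemma}

We also need a version of (i) in which labels may change.
It rests on Edmonds' greedy vector~\cite{Edmonds1970}.

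\begin{lemma}\label{lem:stable}
Let $f\geq0$ be $k$-submodular. Fix $\bc\in[k]^V$ and an ordering of $V$.
Let $(\bx,\by)$ be a random pair of assignments such that $\bx$ is always the restriction of $\bc$ to a prefix, and $\Pr[x(j)\neq y(j)]\leq\beta$ for all $j$.
Then $\E f(\by)\geq\E f(\bx)-4\beta\max_Sf(\bc|_S)$.
\end{lemma}
\begin{proof}
Let $h(S)=f(\bc|_S)$, and let $w(j)$ be the increment of $h$ when $j$ is added to its predecessors.
Submodularity gives $h(S)\geq h(\emptyset)+w(S)$, with equality for prefixes.
For $S_+=\{j:w(j)>0\}$ we get $w(S_+)\leq h(S_+)-h(\emptyset)$ and $-w(V\setminus S_+)\leq h(S_+)-h(V)$.
Hence $\norm w_1\leq2\max h$.
Let $A=\{j:y(j)=c(j)\}$ and $A'=\supp(\by)\setminus A$.
Applying $k$-submodularity to $\by$ and $\bc$ yields
\[
f(\by)\geq h(A)+h(V\setminus A')-h(V)\geq h(\emptyset)+w(A)-w(A').
\]
Since $f(\bx)=h(\emptyset)+w(\supp(\bx))$, it follows that $f(\by)\geq f(\bx)-2\sum_{j:x(j)\neq y(j)}\abs{w(j)}$.
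Now take expectations.
\end{proof}

\subsection{Reduction to online linear optimization}
The next lemma restates the approach of Soma~\cite{Soma2018} in the linearized form used by Aggarwal~\cite{Aggarwal2026}.
We include a short proof.
Let $\kappa=1-1/k$ in the monotone case and $\kappa=1$ otherwise.

\begin{lemma}\label{lem:linear}
From $\theta=(\theta_j)\in\Delta_k^V$ one can efficiently compute a product distribution $\bp$ and vectors $\psi_{j,i}\in\bbR^k_+$ with $\norm{\psi_{j,i}}_1\leq2$ such that the following holds.
For a $k$-submodular $f\geq0$ (monotone if $\kappa<1$), put $b_j(i)=\E_{\by\sim\bp}\Delta_{j,i}f(\by|_{[j-1]})$ and $G_j(i)=\ip{\psi_{j,i},\bb_j}$.
Then
\[
f(\bo)\leq(1+\kappa)F(\bp)+\sum_{j\in V}\big(G_j(o(j))-\ip{\theta_j,G_j}\big)\qquad(\bo\in[k]^V).
\]
\end{lemma}
\begin{proof}
Call $\ba\in\bbR^k$ \emph{admissible} if $\ba\geq\bfzero$ in the monotone case, and if $a(i)+a(i')\geq0$ for $i\neq i'$ otherwise.
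We fix an element and drop its index.
We choose $p$ and $\psi_i$ so that every admissible $\ba$ satisfies
\begin{align}\label{eq:block}
a(i)-\ip{p,\ba}\leq\ip{\psi_i,\ba}\quad(i\in[k]),\qquad\sum_i\theta(i)\ip{\psi_i,\ba}\leq\kappa\ip{p,\ba}.
\end{align}
In the monotone case take $p(i)=\theta(i)/(\theta(i)+\kappa)$ and $\psi_i=(1-p(i))\be_i$; concavity gives $\sum_ip(i)\leq1$.
In the general case, if $\max_i\theta(i)\leq1/2$, then $\ip{\theta,\ba}\geq0$, so we take $p=\theta$ and $\psi_i=\be_i$.
Otherwise, say $\theta=t\be_1+(1-t)\nu$, where $t>1/2$ and $\nu$ is a distribution on $\{2,\dots,k\}$.
With $P=(1+2t)/4$, take
\[
p=P\be_1+(1-P)\nu,\qquad\psi_1=2(1-P)\be_1,\qquad\psi_i=\be_i+(2P-1)\nu\quad(i\geq2).
\]
The slacks in~\eqref{eq:block} are $1-P$, $P$, and $(t-1/2)^2$ times $a(1)+\ip{\nu,\ba}$, which is nonnegative.

Let $a_j(i)=\E_{\by\sim\bp}\Delta_{j,i}f(\by|_{[j-1]}+\bo|_{V\setminus[j]})$.
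Both $\ba_j$ and $\bb_j$ are admissible, and $a_j(i)\leq b_j(i)$.
Telescoping and~\eqref{eq:block} give
\begin{align*}
f(\bo)-F(\bp)&=\sum_j\big(a_j(o(j))-\ip{p_j,\ba_j}\big)\leq\sum_jG_j(o(j)),\\
\sum_j\ip{\theta_j,G_j}&\leq\kappa\sum_j\ip{p_j,\bb_j}=\kappa\big(F(\bp)-f(\bfzero)\big).
\end{align*}
Adding the two lines proves the lemma.
\end{proof}

\section{No-regret algorithm with short lists}\label{sec:upper}
\subsection{Short lists for product distributions}
The core of the algorithm is the following theorem.

\begin{theorem}\label{thm:list}
Fix $\eps>0$.
For all $n$ and $k$ there is an $m$ with
\[
\log m=O\big(\min\{n\log k,\ \log n\log^2k\log\log k\}\big)
\]
such that, from any product distribution $\bp$, one can deterministically compute in time $m^{O(1)}$ a list $L(\bp)$ of $m$ assignments satisfying
\[
\frac1m\sum_{\bx\in L(\bp)}f(\bx)\geq(1-\eps)F(\bp)\qquad\text{for every $k$-submodular $f\geq0$.}
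\]
\end{theorem}

We assume $\eps\leq1/10$ and prove the inequality with $1-11\eps$ in place of $1-\eps$, which suffices.
We also assume $p_j\in\Delta_k$, since spreading the missing mass uniformly does not decrease $F$.
Throughout, $f$ is an arbitrary nonnegative $k$-submodular function, and the construction does not depend on it.

\paragraph{Labels as codewords.}
Let $d=\lceil\log(2k/\eps)\rceil$ and $D=6d$.
The greedy Gilbert--Varshamov construction gives, in time $2^{O(D)}$, a binary linear code of dimension $d$, length $D$, and distance at least $D/4$.
We view it as a subgroup $\caC$ of $(\{\pm1\}^D,\odot)$, so that $\ip{u,u'}\leq D/2$ for distinct $u,u'\in\caC$.
Round each number $(1-\eps)p_j(i)+\eps/k$ down to a multiple of $2^{-d}$, and give the leftover mass to label $1$.
This yields $q_j\in\Delta_k$ with
\[
q_j(i)\geq(1-\eps)p_j(i)+\frac\eps{2k},
\]
and a map $\phi_j:\caC\to[k]$ that sends the uniform distribution to $q_j$.
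Define $\osc_{j,i}=\max_\bx\Delta_{j,i}f(\bx)-\min_\bx\Delta_{j,i}f(\bx)$.

\begin{lemma}\label{lem:q}
Let $\by\sim\bq$. Then:
\begin{enumerate}
\item[(i)] $F(\bq)\geq(1-2\eps)F(\bp)$;
\item[(ii)] $\E f(\by|_S)\leq2F(\bq)/\eps$ for every $S\subseteq V$, and $\E\max_Sf(\by|_S)\leq8F(\bq)/\eps$;
\item[(iii)] $\sum_iq_j(i)\osc_{j,i}\leq10F(\bq)/\eps^2$ for every $j$, and $\max f\leq4nkF(\bq)/\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Couple $\by$ with $\bx\sim\bp$ so that $\Pr[y(j)\neq x(j)\mid\bx]\leq\eps$.
Both have full support, so $\bx\sqcup\by=\bx\sqcap\by$ and $f(\by)\geq2f(\bx\sqcap\by)-f(\bx)$.
Apply Lemma~\ref{lem:sample}(i) conditionally on $\bx$.

(ii) Each $q_j$ is a mixture of the uniform distribution, with weight $\eps/2$, and a residual distribution.
Condition on $\by|_S$ and on a residual label for each element outside $S$.
Add each residual label with probability $1-\eps/2$.
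By Lemma~\ref{lem:sample}(i), the expected value is now at least $\frac\eps2f(\by|_S)$.
Giving uniform labels to the remaining elements does not decrease it.
This proves the first bound, and the second follows from Lemma~\ref{lem:sample}(ii).

(iii) By (ii), $s_j:=\sum_iq_j(i)f(i\be_j)\leq2F(\bq)/\eps$.
For $i'\neq i$ we have $-f(i'\be_j)\leq\Delta_{j,i}f(\bx)\leq f(i\be_j)$.
Since $1-q_j(i)\geq\eps/4$, some $i'\neq i$ has $f(i'\be_j)\leq4s_j/\eps$.
Hence $\sum_iq_j(i)\osc_{j,i}\leq5s_j/\eps$.
Finally, $f(i\be_j)\leq2ks_j/\eps$, and $f(\bx)\leq\sum_{j\in\supp(\bx)}f(x(j)\be_j)$ for $\bx\neq\bfzero$.
The value $f(\bfzero)$ is covered by (ii).
\end{proof}

\paragraph{Decoding with a margin.}
Let $\gamma$ be the standard Gaussian measure on $\bbR^D$.
Choose $R$ with $\eps\leq\gamma(\norm X\geq R)\leq2\eps$.
For $X\in\bbR^D$, let $u(X)\in\caC$ maximize $\ip{u,X}$, and define the \emph{margin} $r(X)$ by
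\[
r_0(X)=\frac12\min_{u'\in\caC\setminus\{u(X)\}}\ip{u(X)-u',X},\qquad r(X)=\min\big\{r_0(X),\ \max\{R-\norm X,0\}\big\}.
\]
Ties have measure zero and margin zero, so they may be broken arbitrarily.
For $w\in\caC$ we have $r(w\odot X)=r(X)$ and, apart from ties, $u(w\odot X)=w\odot u(X)$.
Let $B=\{X:\norm X^2\leq2D/\eps\}$.
Markov's inequality gives $R^2\leq D/\eps$ and
\begin{align}\label{eq:ball}
\{r>0\}\subseteq B,\qquad\gamma(B)\geq1-\eps/2,\qquad\gamma(B\cap\{r=0\})\geq\eps/2.
\end{align}
Put $\dist(X,X')=\abs{r(X)-r(X')}$ if $u(X)=u(X')$, and $\dist(X,X')=r(X)+r(X')$ otherwise.

\begin{lemma}\label{lem:decode}
We have $\dist(X,X')\leq\norm{X-X'}_1$.
Moreover, $\gamma(r=0)\leq2\eps$, and $\gamma(0<r\leq\tau)\leq6\tau$ for $0\leq\tau\leq1/8$.
\end{lemma}
\begin{proof}
If $u(X)=u(X')$, the two margins are values of one minimum of functions that are $1$-Lipschitz in $\ell_1$.
Otherwise $r(X)+r(X')\leq\frac12\ip{u(X)-u(X'),X-X'}\leq\norm{X-X'}_1$.
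The bound on $\gamma(r=0)$ holds by the choice of $R$.

Translating the cell $\{X:u(X)=u,\ r_0(X)>0\}$ by $(4\tau/D)u$ maps it into itself and increases $r_0$ by at least $\tau$.
Summing the measures of the translated cells gives
\[
\gamma(r_0>\tau)\geq\E_{X\sim\gamma}\exp\Big(-\frac{4\tau}D\ip{u(X),X}-\frac{8\tau^2}D\Big)\geq1-5\tau,
\]
because $\E\ip{u(X),X}\leq\E\norm X_1\leq D$.
The chi density is at most $1$, so $\gamma(R-\tau\leq\norm X<R)\leq\tau$.
\end{proof}

\paragraph{The seed.}
Set
\[
\omega=\frac\eps{72},\quad\delta=\frac{\eps^2\omega}{16},\quad\eta=\frac{\eps^3\omega}{400D},\quad
\frac{\delta^2}{\sigma^2}=\min\Big\{\frac{8D}\eps,\ 4\ln\frac{80n^2}{\eps^3}\Big\},\quad s=\Big\lceil\frac{4(D+\ln n)}{\sigma^2}\Big\rceil.
\]
We need unit vectors $v_j^c\in\{\pm s^{-1/2}\}^s$, for $j\in V$ and $c\in[D]$, such that
\begin{align}\label{eq:orth}
\sum_{c\in[D]}\ip{v_j^c,v_l^c}^2\leq\sigma^2\qquad(j\neq l).
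\end{align}
If $v$ is uniform in $\{\pm s^{-1/2}\}^s$ and $v'$ is a unit vector, then $\sqrt s\ip{v,v'}$ is $1$-subgaussian, so $\E\exp(s\ip{v,v'}^2/4)\leq\sqrt2$.
A random choice for $j$ thus violates~\eqref{eq:orth} against a given $l$ with probability at most $2^{D/2}e^{-s\sigma^2/4}<1/n$.
We can therefore choose the vectors one element at a time, searching over $2^N$ candidates, where
\begin{align}\label{eq:N}
N:=Ds=O\big(\eps^{-6}D(D+\log n)\min\{D/\eps,\log(n/\eps)\}\big)=O\big(\eps^{-7}D^2\log(n/\eps)\big).
\end{align}
For a seed $g=(g^1,\dots,g^D)\in(\bbR^s)^D$ and a threshold $\tau\geq0$, define
\[
X_j(g)=\big(\ip{v_j^c,g^c}\big)_{c\in[D]},\qquad
x^\tau_g(j)=\begin{cases}\phi_j(u(X_j(g)))&\text{if }r(X_j(g))>\tau,\\0&\text{otherwise.}\end{cases}
\]
The list will approximate the output distribution of Algorithm~\ref{alg:sample}.

\begin{algorithm}[ht]
\caption{A low-entropy substitute for $\bp$}\label{alg:sample}
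\begin{algorithmic}[1]
\STATE Draw a standard Gaussian $g\in\bbR^N$ and an independent uniform $\tau\in[\omega,2\omega]$.
\STATE Round each entry of $g$ independently to an adjacent multiple of $\eta$, preserving its mean. Call the result $\tilde g$.
\RETURN $\bx^\tau_{\tilde g}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis before rounding.}
Each $X_j=X_j(g)$ has law $\gamma$.
We interpolate between $\bx_g^\tau$ and an assignment with independent labels.
For $\lambda\in[0,1]$, let $\pi_1,\dots,\pi_n\in\caC$ be independent of each other and of $g$, where $\pi_j$ is uniform with probability $\lambda$ and is the all-ones word otherwise.
Define $\bz^\tau$ as $\bx_g^\tau$ was defined, but with $\phi_j(\pi_j\odot u(X_j))$ as the label of $j$.
Write $\bz^\tau_{-j}=\bz^\tau|_{V\setminus\{j\}}$, and set
\[
\mu(\tau)=\sum_{j\in V}\sum_{i\in[k]}q_j(i)\,\E\big[\Delta_{j,i}f(\bz^\tau_{-j})\bigm|X_j\in B\big],\qquad\zeta=\eps F(\bq).
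\]
By orthant submodularity, $\mu$ is nondecreasing.
The next lemma shows that the dependence between an element and its own marginal gain costs only a shift of the threshold by $\delta$.

\begin{lemma}\label{lem:resample}
Let $A\subseteq B$ be measurable with $w\odot A=A$ for all $w\in\caC$.
For all $\tau\geq\delta$ and $w_1,\dots,w_n\in\caC$,
\[
\gamma(A)\mu(\tau-\delta)-\zeta\ \leq\ \E\sum_{j:X_j\in A}\Delta_{j,\phi_j(w_j\odot u(X_j))}f(\bz^\tau_{-j})\ \leq\ \gamma(A)\mu(\tau+\delta)+\zeta.
\]
\end{lemma}
\begin{proof}
Fix $j$ and write $g^c=g_0^c+X_j(c)v_j^c$, where $X_j(c)$ is the $c$th entry of $X_j$.
Then $g_0$ is independent of $X_j$.
Replacing $X_j$ by a vector $Y$, while keeping $g_0$ and the $\pi_l$, turns $X_l$ into
\[
X_l[Y]=\big(\ip{v_l^c,g_0^c}+\ip{v_l^c,v_j^c}Y(c)\big)_{c\in[D]}
\]
and turns $\bz^\tau_{-j}$ into an assignment $\bz^\tau_{-j}[Y]$.
By Lemma~\ref{lem:decode}, \eqref{eq:orth}, and Cauchy--Schwarz,
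\begin{align}\label{eq:lip}
\dist(X_l[Y],X_l[Y'])\leq\sigma\norm{Y-Y'}\qquad(l\neq j).
\end{align}
Let $Y$ and $Y'$ be fresh independent samples from $\gamma(\cdot\mid B)$.
Call the outcome \emph{bad} if the left side of~\eqref{eq:lip} exceeds $\delta$ for some $l\neq j$.

We claim that $\Pr[\text{bad}]\leq\eps^3/(10n)$.
If $\delta^2/\sigma^2=8D/\eps$, then $B$ has diameter $\delta/\sigma$ and no outcome is bad.
Otherwise, fix $g_0$ and $l$, and for the moment let $Y,Y'$ be unconditioned Gaussians.
For any $\chi:\caC\to\{\pm1\}$, the function $H_\chi(Y)=\chi(u(X_l[Y]))\,r(X_l[Y])$ is $\sigma$-Lipschitz by~\eqref{eq:lip}.
So $H_\chi(Y)-H_\chi(Y')$ is centered and $\sqrt2\sigma$-Lipschitz in $(Y,Y')$, and Gaussian concentration~\cite[Theorem~5.6]{Boucheron2013} gives
\[
\Pr\big[\abs{H_\chi(Y)-H_\chi(Y')}>\delta\big]\leq2e^{-\delta^2/(4\sigma^2)}.
\]
For fixed $Y,Y'$ and uniformly random $\chi$, this absolute difference equals $\dist(X_l[Y],X_l[Y'])$ with probability at least $1/2$.
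Conditioning on $Y,Y'\in B$ costs a factor $\gamma(B)^{-2}\leq2$.
A union bound over $l$ gives $\Pr[\text{bad}]\leq8ne^{-\delta^2/(4\sigma^2)}=\eps^3/(10n)$, as claimed.

If the outcome is not bad, then, since $\tau\geq\delta$,
\[
\bz_{-j}^{\tau+\delta}[Y']\leq\bz_{-j}^{\tau}[Y]\leq\bz_{-j}^{\tau-\delta}[Y'].
\]
Put $I=\phi_j(w_j\odot u(Y))$.
For every outcome, orthant submodularity now gives
\begin{align}\label{eq:sandwich}
\Delta_{j,I}f(\bz_{-j}^{\tau-\delta}[Y'])-\mathbf 1_{\rm bad}\osc_{j,I}
\leq\Delta_{j,I}f(\bz_{-j}^{\tau}[Y])
\leq\Delta_{j,I}f(\bz_{-j}^{\tau+\delta}[Y'])+\mathbf 1_{\rm bad}\osc_{j,I}.
\end{align}
For $w\in\caC$, multiplying $g_0^c$, $Y(c)$, and $Y'(c)$ by $w(c)$ for all $c$ preserves the joint law and the bad event, and multiplies $u(Y)$ by $w$.
Hence $I$ has law $q_j$ and is independent of the bad event.
By Lemma~\ref{lem:q}(iii), $\E[\mathbf 1_{\rm bad}\osc_{j,I}]\leq\zeta/n$.

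Multiply~\eqref{eq:sandwich} by $\gamma(B)\mathbf 1_{Y\in A}$ and take expectations.
The middle term becomes the contribution of $j$ to the expectation in the lemma.
Given $Y\in A$, the label $I$ still has law $q_j$, and it is independent of $\bz_{-j}^{\tau\pm\delta}[Y']$.
So the outer marginals become $\gamma(A)$ times the contributions of $j$ to $\mu(\tau\mp\delta)$.
Summing over $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:gauss}
For $g$ and $\tau$ as in Algorithm~\ref{alg:sample},
\[
\E f(\bx_g^\tau)\geq(1-7\eps)F(\bq)\qquad\text{and}\qquad\E f(\bx_g^0)\leq19F(\bq)/\eps.
\]
\end{lemma}
\begin{proof}
Define
\[
U(\lambda,\tau)=\E f(\bz^\tau),\qquad\bar U(\lambda)=\frac1\omega\int_\omega^{2\omega}U(\lambda,\tau)\,d\tau,\qquad M(\lambda)=\sup_{0\leq\tau\leq3\omega}U(\lambda,\tau).
\]
We first fix $\lambda$ and omit it.
Since $\bz_{-j}^\tau$ does not involve $\pi_j$, averaging shows that Lemma~\ref{lem:resample} also holds with $w_j=\pi_j$.
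Write $\Sigma(A,\tau)$ for the sum inside the expectation in that case.
Its terms are marginals of a single nonnegative submodular set function at the set $\supp(\bz^\tau)$.

\emph{Step 1: bounding $\mu$.}
Take $\tau=2\omega+2\delta$ and $A=\{r>\tau\}$.
Then $\gamma(A)\geq1/2$, and submodularity gives $\Sigma(A,\tau)\leq f(\bz^\tau)-f(\bfzero)$.
Hence $\mu(2\omega+\delta)\leq2(M+\zeta)$.
Next take $\tau=\omega-2\delta$ and $A=B\cap\{r=0\}$.
The elements in the sum are now unselected, so $\Sigma(A,\tau)$ is at least the gain from adding all of them, which is at least $-f(\bz^\tau)$.
By~\eqref{eq:ball}, $\mu(\omega-\delta)\geq-2(M+\zeta)/\eps$.
As $\mu$ is nondecreasing,
\begin{align}\label{eq:mu}
\abs{\mu(\tau)}\leq2(M+\zeta)/\eps\qquad(\omega-\delta\leq\tau\leq2\omega+\delta).
\end{align}

\emph{Step 2: bounding $M$.}
Let $\tau\in[\omega,2\omega]$, $\tau'\in[0,3\omega]$, and $A=\{\min(\tau,\tau')<r\leq\max(\tau,\tau')\}$.
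Lemma~\ref{lem:decode} gives $\gamma(A)\leq18\omega=\eps/4$.
By submodularity, $f(\bz^{\tau'})-f(\bz^\tau)$ is at most $\Sigma(A,\tau)$ if $\tau'\leq\tau$, and at most $-\Sigma(A,\tau)$ otherwise.
Lemma~\ref{lem:resample} and~\eqref{eq:mu} give $U(\tau')\leq U(\tau)+(M+\zeta)/2+\zeta$.
Taking the supremum over $\tau'$ and averaging over $\tau$, we obtain
\begin{align}\label{eq:M}
M\leq2\bar U+3\zeta.
\end{align}

\emph{Step 3: interpolation.}
The function $U$ is a polynomial in $\lambda$.
Its derivative is the sum over $j$ of the change in $\E f(\bz^\tau)$ when $\pi_j$ is switched from the all-ones word to a uniform word.
This is the expectation in Lemma~\ref{lem:resample} for $A=\{r>\tau\}$, averaged over uniform $w_j$, minus the same expectation for all-ones $w_j$.
Therefore $\abs{\partial_\lambda U}\leq\mu(\tau+\delta)-\mu(\tau-\delta)+2\zeta$.
In the integral over $[\omega,2\omega]$, the two $\mu$ terms cancel outside two intervals of length $2\delta$.
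By~\eqref{eq:mu} and~\eqref{eq:M},
\[
\abs{\bar U'}\leq\frac{4\delta}\omega\cdot\frac{4(\bar U+2\zeta)}\eps+2\zeta=\eps(\bar U+2\zeta)+2\zeta\leq\eps\big(\bar U+3F(\bq)\big).
\]
So $\bar U(0)+3F(\bq)$ and $\bar U(1)+3F(\bq)$ differ by a factor of at most $e^\eps$.

For $\lambda=1$, the assignment $\bz^\tau$ is a sample from $\bq$ restricted to an independent random set.
This set misses each element with probability at most $2\eps+12\omega\leq3\eps$.
Lemmas~\ref{lem:sample}(i) and~\ref{lem:q}(ii) give $(1-3\eps)F(\bq)\leq\bar U(1)\leq8F(\bq)/\eps$.
It follows that $(1-7\eps)F(\bq)\leq\bar U(0)\leq9F(\bq)/\eps$.
For $\lambda=0$ we have $\bz^\tau=\bx_g^\tau$, which proves the first claim.
The second follows from~\eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
We first bound the loss from rounding $g$.
Condition on $g$.
Each entry of $X_j(\tilde g)-X_j(g)$ has mean zero and variance at most $\eta^2/4$.
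Given $\tilde g$ as well, the labels of $j$ in $\bx_g^\tau$ and $\bx_{\tilde g}^\tau$ differ with probability at most $\dist(X_j(g),X_j(\tilde g))/\omega$.
By Lemma~\ref{lem:decode}, they therefore differ with probability at most $\beta=D\eta/(2\omega)$, given $g$.

Order $V$ by decreasing margin, and complete $\bx_g^0$ to $\bc\in[k]^V$ using an independent sample $\by\sim\bq$.
Lemma~\ref{lem:stable}, applied conditionally on $g$ and $\by$, yields
\[
\E f(\bx_{\tilde g}^\tau)\geq\E f(\bx_g^\tau)-4\beta\,\E\max_Sf(\bc|_S).
\]
Let $f^\circ(\bx)$ be the average of $f(\bx|_S)$ over all $S\subseteq V$.
This function is nonnegative and $k$-submodular, and its extension satisfies $F^\circ(\bq)\leq2F(\bq)/\eps$ by Lemma~\ref{lem:q}(ii).
Subadditivity, Lemma~\ref{lem:sample}(ii), and Lemma~\ref{lem:gauss} for $f^\circ$ give
\[
\E\max_Sf(\bc|_S)\leq4\,\E f^\circ(\bx_g^0)+\E\max_Sf(\by|_S)\leq\Big(\frac{152}{\eps^2}+\frac8\eps\Big)F(\bq)\leq\frac{153}{\eps^2}F(\bq).
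\]
Since $4\beta=\eps^3/200$, we conclude that $\E f(\bx_{\tilde g}^\tau)\geq(1-8\eps)F(\bq)$.

It remains to form a list.
We have $\Pr[\norm g^2>4N]\leq e^{-N/2}\leq\eps^3/(8nk)$.
Outside this event $\norm{\tilde g}_1\leq3N$, which leaves $O(1/\eta)^N$ grid points.
Each of them yields at most $n+1$ assignments as $\tau$ varies.
The probability of a grid point is a product of one-dimensional Gaussian integrals, so all the relevant probabilities can be approximated efficiently.
Rounding them to multiples of $1/m$, for a power of two $m=\operatorname{poly}(nk/\eps)\cdot O(1/\eta)^N$, gives a list whose uniform distribution is within total variation distance $\eps^3/(4nk)$ of the law of $\bx_{\tilde g}^\tau$.
By Lemma~\ref{lem:q}(iii) and (i), its average value is at least $(1-9\eps)F(\bq)\geq(1-11\eps)F(\bp)$.
The construction takes time $m^{O(1)}$, and by~\eqref{eq:N},
\[
\log m=O\big(\eps^{-7}D^2\log(n/\eps)\log(D/\eps)\big),\qquad D=O(\log(k/\eps)).
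\]
For the bound $O(n\log k)$, list $(\phi_j(u_j))_{j\in V}$ for all $(u_j)\in\caC^V$ instead.
The average of this list is exactly $F(\bq)$.
\end{proof}

\subsection{Main algorithm}
Algorithm~\ref{alg:main} runs online gradient ascent~\cite{Zinkevich2003} on the vectors of Lemma~\ref{lem:linear} and announces the lists of Theorem~\ref{thm:list}.
Its own coins are tossed after $f_t$ is fixed, so they may be public.

\begin{algorithm}[ht]
\caption{Online $k$-submodular maximization in the list protocol}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose any $\theta^1\in\Delta_k^V$.
\FOR{$t=1,\dots,T$}
\STATE Compute $\bp^t$ and the vectors $\psi^t_{j,i}$ from $\theta^t$ by Lemma~\ref{lem:linear}.
\STATE Announce $L(\bp^t)$ and receive $f_t$.
\STATE Draw $\by\sim\bp^t$. Set $\hat b_j(i)=\Delta_{j,i}f_t(\by|_{[j-1]})$ and $\hat G^t_j(i)=\ip{\psi^t_{j,i},\hat\bb_j}$ for all $j,i$.
\STATE Let $\theta^{t+1}$ be the Euclidean projection of $\theta^t+\hat G^t/\sqrt{kT}$ onto $\Delta_k^V$.
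\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
Fix $\eps>0$ and let $m$ be as in Theorem~\ref{thm:list}.
Algorithm~\ref{alg:main} uses lists of size $m$ and time $m^{O(1)}$ per round.
Its expected $\alpha$-regret is $O(n\sqrt{kT})$ for $\alpha=1/2-\eps$, and for $\alpha=\frac k{2k-1}-\eps$ in the monotone case.
\end{theorem}
\begin{proof}
Let $G^t$ be the vector of Lemma~\ref{lem:linear} for $f_t$ and $\theta^t$.
Given everything up to the choice of $f_t$, the estimate $\hat G^t$ has mean $G^t$, and $\norm{\hat G^t}\leq2\sqrt{nk}$.
The set $\Delta_k^V$ has diameter $\sqrt{2n}$.
The gradient ascent bound~\cite{Zinkevich2003} gives $\max_\theta\sum_t\ip{\hat G^t,\theta-\theta^t}=O(n\sqrt{kT})$ on every run.
Martingale differences are orthogonal, so $\E\norm{\sum_t(G^t-\hat G^t)}\leq2\sqrt{nkT}$.
Hence $\E\max_\theta\sum_t\ip{G^t,\theta-\theta^t}=O(n\sqrt{kT})$.
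Applying Lemma~\ref{lem:linear} to a maximizer $\bo\in[k]^V$ of $\sum_tf_t$, we obtain
\[
\E\Big[\frac1{1+\kappa}\max_\bo\sum_tf_t(\bo)-\sum_tF_t(\bp^t)\Big]\leq O(n\sqrt{kT}).
\]
Theorem~\ref{thm:list} holds for all functions at once.
The reward in round $t$ is therefore at least $(1-\eps)F_t(\bp^t)$, although $f_t$ depends on the list.
\end{proof}

\begin{remark}
The same conversion applies to any algorithm that plays product distributions.
With the linearization of Aggarwal~\cite{Aggarwal2026} in place of Lemma~\ref{lem:linear}, the nonmonotone ratio becomes $\frac{\sqrt{17}-3}2-\eps$ for $k=3,4$ and $\frac k{2k-1}-\eps$ for $k\geq5$.
\end{remark}

\section{Lower bound for monotone $k$-submodular functions}\label{sec:lower}
We now show that the quadratic dependence on $\log k$ is necessary.
A member of a list of size $m$ can be described with $\log m$ bits, whereas a random labeling of $\ell$ elements needs $\ell\log k$ bits.
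The next lemma makes description length exactly $k$-submodular, at an additive cost that does not depend on $k$.

\begin{lemma}\label{lem:hard}
Let $L$ be a list of $m$ assignments, let $\ell\in[n]$, and put $C_\ell=\ell(\ell+1)\log(4\ell)+2$.
There is a monotone $k$-submodular function $f$ with $0\leq f\leq\ell\log(k+1)+C_\ell$ such that
\[
\max_{\bx\in L}f(\bx)\leq\log m+C_\ell\qquad\text{and}\qquad\frac1{k^n}\sum_{\bo\in[k]^V}f(\bo)\geq\ell\log k.
\]
\end{lemma}
\begin{proof}
The function will depend only on the first $\ell$ elements, so we may assume $V=[\ell]$.
Let $\nu$ be the law of a uniformly random member of $L$.
For a probability distribution $P$ on $(k+1)^V$, define
\[
P^-(\bx)=\frac1\ell\sum_{j\notin\supp(\bx)}\sum_{i\in[k]}P(\bx+i\be_j),\qquad
P^+(\by)=\sum\frac{P(\bx+i\be_j)\,P(\bx+i'\be_{j'})}{\ell^2P^-(\bx)}.
\]
The last sum ranges over all ways to write $\by=\bx+i\be_j+i'\be_{j'}$ with distinct $j,j'\notin\supp(\bx)$ and $i,i'\in[k]$.
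Each of its terms is at most $P^-(\bx)$, so the convention $0/0=0$ makes $P^+$ continuous in $P$.
The total mass of $P^-$ is $\E_{\bx\sim P}\abs{\supp(\bx)}/\ell\leq1$.
Over all $\by$, the terms with a given $\bx$ add up to at most $P^-(\bx)$, so $P^+$ also has mass at most $1$.

Map $P$ to $(\nu+P^-+P^+)/4$ plus the multiple of the uniform distribution that restores total mass $1$.
This multiple is at least $1/4$.
The map is continuous, so it has a fixed point $P$ by Brouwer's theorem.
The fixed point satisfies $P\geq\nu/4$ and $P\geq(k+1)^{-\ell}/4$.
From $P\geq P^-/4$ and $P\geq P^+/4$ we also get
\begin{align}\label{eq:fixed}
P(\bx)\geq\frac{P(\bx+i\be_j)}{4\ell},\qquad
P(\bx+i\be_j+i'\be_{j'})\geq\frac{P(\bx+i\be_j)\,P(\bx+i'\be_{j'})}{16\ell^2P(\bx)}.
\end{align}
Let $h=-\log P$ and $c=2\log(4\ell)$.
Then~\eqref{eq:fixed} reads
\[
\Delta_{j,i}h(\bx)\geq-c/2,\qquad\Delta_{j,i}h(\bx+i'\be_{j'})\leq\Delta_{j,i}h(\bx)+c.
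\]
Define
\[
f(\bx)=h(\bx)+c\sum_{a=0}^{\abs{\supp(\bx)}-1}(\ell-a).
\]
Its marginal $\Delta_{j,i}f(\bx)=\Delta_{j,i}h(\bx)+c(\ell-\abs{\supp(\bx)})$ is nonnegative, and does not increase when another element is selected.
So $f$ is monotone and $k$-submodular.

The added sum lies in $[0,C_\ell-2]$.
We have $0\leq h\leq\ell\log(k+1)+2$ everywhere, and $h\leq\log m+2$ on $L$.
Finally, the average of $P$ over $[k]^V$ is at most $k^{-\ell}$, so the average of $h$ is at least $\ell\log k$ by Jensen's inequality.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1]$.
If a player with lists of size $m$ has no $\alpha$-regret against monotone $k$-submodular functions, then
\begin{align}\label{eq:lower}
\log m\geq\alpha\ell\log k-\ell(\ell+1)\log(4\ell)-2\qquad\text{for every }\ell\in[n].
\end{align}
In particular, for fixed $\alpha$ and large $k$, $\log m=\Omega(\min\{n\log k,\ \log^2k/\log\log k\})$.
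This remains true if the reward in round $t$ is $\max_{\bx\in L_t}f_t(\bx)$.
\end{theorem}
\begin{proof}
In each round the adversary applies Lemma~\ref{lem:hard} to $L_t$ and divides the function by $W=\ell\log(k+1)+C_\ell$.
The player earns at most $T(\log m+C_\ell)/W$.
Averaging over $[k]^V$ shows that some fixed assignment earns at least $T\ell\log k/W$.
If~\eqref{eq:lower} fails, the $\alpha$-regret is therefore linear in $T$ on every run.

For the second claim take $\ell=\min\{n,\lfloor\alpha\log k/(4\log(4\log k))\rfloor\}$, which is positive for large $k$.
Then $(\ell+1)\log(4\ell)\leq\frac\alpha2\log k$, and~\eqref{eq:lower} gives $\log m\geq\frac\alpha2\ell\log k-2$.
\end{proof}

Taking $\ell=\lceil\sqrt{\log k/\log\log k}\,\rceil$ in~\eqref{eq:lower} gives the following.

\begin{corollary}
If $n=k$ and the lists have size $(nk)^{O(1)}$, then no $\alpha$-regret is possible only for $\alpha=O(\sqrt{\log\log k/\log k})$, even for monotone functions.
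\end{corollary}

\begin{remark}
If computation is free, the same bounds govern the \emph{total} number of random bits needed against an oblivious adversary in the ordinary protocol.
With the exact vectors $G^t$, Algorithm~\ref{alg:main} is deterministic.
The player can then draw one position in $[m]$ at the start and play that position of every list.
Conversely, a player with $b$ random bits in total defines deterministic lists of size $2^b$, one entry per seed, so the functions in Theorem~\ref{thm:lower} can be fixed in advance.
\end{remark}

\begin{remark}\label{rem:gap}
Some dependence on $n$ is necessary for nonmonotone functions.
If $n>(k+1)^m$, two elements $j$ and $l$ have equal labels in every member of the list.
The $k$-submodular function $\frac12\sum_{i\in[k]}\abs{\mathbf 1_{x(j)=i}-\mathbf 1_{x(l)=i}}$ then vanishes on the list and has average $1-1/k$ on $[k]^V$.
For fixed $k$, the number of hidden bits thus lies between $\log\log n-O(1)$ and $O(\log n)$.
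For $n=k$, it lies between $\log^2k$ and $\log^3k$, up to factors of $\log\log k$.
We leave these two gaps open.
\end{remark}

\end{document}
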